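# Connected games are uniformly η-connected up to dominated strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous payoff on a product of two compact Hausdorff spaces. Suppose that in each variable $f$ satisfies one of three hypotheses: finite intersections of level sets, taken at arbitrary levels, are connected; the level sets are pointwise η-connected; or a quantitative condition of Fan–König–Simons type holds. We prove that dominated strategies can be adjoined for both players so that, on dense open subsets of the enlarged spaces, the payoff is quasiconcave–quasiconvex along *jointly continuous* systems of paths. On these subsets every nonempty intersection of level sets is contractible. A $9\times16$ matrix shows that the paths cannot in general be line segments, even approximately. A second example shows that connectedness at one level at a time does not suffice.

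## 1 Introduction

Convexity in the minimax theorem has been weakened in several ways, surveyed by Simons [14].

- The *topological* theorems of Wu [18], Kindler and Trost [7] and König [10] use connected intersections of level sets.
- The *quantitative* theorems of Fan [2], König [9] and Simons [12] use inequalities at midpoints.
- The *mixed* theorems of Terkelsen [16] and Geraghty and Lin [3] use one hypothesis of each kind.
- Fixed point methods need more, typically contractible sets; see Horvath [5].

Our starting point [1] replaces the segment from $y_0$ to $y_1$ by a path $\eta(y_0,y_1,\cdot)$. It does this first for one map η serving all pairs, and then for paths chosen pair by pair. Its two-function hypotheses make the larger function quasiconvex along η, so we work with one function.

How much more general than convexity are these hypotheses? The comparison should disregard dominated strategies, which change neither the upper nor the lower value. For Fan's theorem the answer is classical. In a continuous concave-convexlike game on compact spaces, every mixed strategy is dominated by a pure one, so the game is bilinear up to dominated strategies.

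We answer the question for the other classes, for continuous payoffs on compact spaces. The topological hypothesis is taken in Terkelsen's form, in which the intersected sets may have different levels.

1. Games in the topological, quantitative and mixed classes become η-connected in both variables after dominated strategies are adjoined. The paths are jointly continuous, and are defined on dense open subsets (Theorems 2.3 and 2.4). Thus connectedness can be upgraded to contractibility.
2. They need not become convex (Theorem 3.1). So η-connectedness is strictly more general than Sion's hypothesis [15], even up to dominated strategies.

For one variable alone, the first statement is easy. Adjoin all functions lying above some $f(\cdot,y)$, and pass between two of them through their maximum. But a superlevel set of a maximum is a union, so this can destroy connectedness in the other variable. The problem is to treat both variables together.

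Kindler [6] observed that quantitative hypotheses force an abstract form of connectedness. Simons [13] and Oettli and Schläger [11] proved unified minimax theorems along these lines. Komiya [8] used the family of functions lying above a given family to exhibit connectedness in Fan's theorem. These works reduce many hypotheses to a weak common one. We go the opposite way, from a weak hypothesis to a strong structure.

Unlike those works, we require joint continuity and compactness of both spaces. We also do not cover the one-level form of connectedness used in [1, 3]. Example 3.2 shows that our conclusion can fail for it.

## 2 Extension theorems under η-connectedness

A *game* is a continuous function $f:X\times Y\to\mathbb R$, where $X$ and $Y$ are nonempty compact Hausdorff spaces. The first player maximizes. Inequalities between functions, including strict ones, are pointwise. Put
$$[x_0,x_1]=\{x\in X: f(x,\cdot)\ge\min\{f(x_0,\cdot),f(x_1,\cdot)\}\},$$
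$$[y_0,y_1]=\{y\in Y: f(\cdot,y)\le\max\{f(\cdot,y_0),f(\cdot,y_1)\}\}.$$

An *extension* of $f$ is a game $F$ on $\bar X\times\bar Y$, with continuous maps $i:X\to\bar X$ and $j:Y\to\bar Y$, such that $F(ix,jy)=f(x,y)$ and all new strategies are dominated:

- for each $\xi\in\bar X$ there is $x\in X$ with $F(\xi,\cdot)\le F(ix,\cdot)$;
- for each $\psi\in\bar Y$ there is $y\in Y$ with $F(\cdot,\psi)\ge F(\cdot,jy)$.

Then $F$ and $f$ have the same upper value and the same lower value.

An *equiconnection* on a space $W$ is a continuous map $\zeta:W\times W\times[0,1]\to W$ with
$$\zeta(a,b,0)=a,\qquad \zeta(a,b,1)=b,\qquad \zeta(a,a,\tau)=a.$$
We call $F$ an *η-extension* if $\bar X,\bar Y$ are metrizable and have dense open subsets $X^\circ,Y^\circ$ with equiconnections $\zeta,\eta$ such that
$$F(\zeta(\xi_0,\xi_1,\tau),\psi)\ge\min\{F(\xi_0,\psi),F(\xi_1,\psi)\}\quad\text{for all }\psi\in\bar Y,$$
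$$F(\xi,\eta(\psi_0,\psi_1,\tau))\le\max\{F(\xi,\psi_0),F(\xi,\psi_1)\}\quad\text{for all }\xi\in\bar X.$$
The original strategies need only lie in the closures of $X^\circ$ and $Y^\circ$.

An η-extension has the following two properties, and their analogues in the second variable.

**(E1)** Every nonempty intersection of $X^\circ$ with superlevel sets of functions $F(\cdot,\psi)$, at arbitrary levels, is contractible. Indeed, it is closed under ζ.

**(E2)** Any $\xi_0,\xi_1\in\bar X$ lie in a compact connected subset of $[\xi_0,\xi_1]$. Indeed, approximate them by points of $X^\circ$ and take a Hausdorff limit of the ζ-paths. In particular, all intersections of superlevel sets in $\bar X$ are connected or empty.

The main theorem rests on a lemma about families of functions. Let $Z$ be a nonempty compact metric space. Let $L$ be the set of real $1$-Lipschitz functions on $Z$, with the uniform metric. A *rule* is a triple $(z;z_0,z_1)$ of points of $Z$. A function φ *obeys* it if $\varphi(z)\le\max\{\varphi(z_0),\varphi(z_1)\}$.

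**Lemma 2.1.** *Let $R$ be a set of rules, and let $Q$ consist of the members of $L$ that obey all of them. Let $P\subset Q$ be a nonempty compact set with the following property:*

(S) *If $(z;z_0,z_1)\in R$, $\lambda\in\mathbb R$ and $p_0,p_1\in P$ satisfy $p_r(z)>\lambda$ and $p_r(z_r)>\lambda$ for $r=0,1$, then for every $\varepsilon>0$ some $p\in P$ satisfies*
$$p\ge\min\{p_0,p_1\}-\varepsilon,\qquad p(z_0)>\lambda,\qquad p(z_1)>\lambda.$$

*Let $c+1$ be the least value taken by a member of $P$, and put*
$$W=\{\varphi\in Q: c<\varphi<p\text{ for some }p\in P\}.$$
*Then $W$ has an equiconnection ζ with $\zeta(\varphi,\varphi',\tau)\ge\min\{\varphi,\varphi'\}$.*

**Proof.** The set $Q$ is closed in $L$, and is stable under finite maxima and addition of constants. Let $c'$ be the greatest value taken by a member of $P$, and put $M=c'-c$. For $s\in L$ define
$$W(s)=\{\varphi\in Q: s<\varphi<p\text{ for some }p\in P\}.$$
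This set is open in $Q$, and $W(s)\cap W(s')=W(\max\{s,s'\})$. Every compact subset of $W(s)$ lies in $W(s+\delta)$ for some $\delta>0$.

Call a nonempty space *weakly contractible* if every map of a sphere $S^n$, $n\ge0$, into it is null-homotopic. We establish four claims.

**(α)** *If $s\in Q$, then $W(s)$ is empty or weakly contractible.*

A compact subset of $W(s)$ lies in some $W(s+\delta)$. As τ increases from $0$, the homotopy $\varphi\mapsto\max\{s+\delta,\varphi-\tau\}$ contracts it to $s+\delta$ within $W(s)$.

**(β)** *If $t\in L\setminus Q$, there are $t_0,t_1\in L$, both different from $t$, with $t\le t_r\le\max t$, such that for every $\delta>0$*
$$W(t-\delta)=W(t_0-\delta)\cup W(t_1-\delta).\tag{1}$$
*If both sets on the right are nonempty, they intersect.*

Choose a rule in $R$ with $t(z)>\max\{t(z_0),t(z_1)\}$, and put
$$t_r=\max\{t,\ t(z)-d(\cdot,z_r)\},\qquad \lambda=t(z)-\delta.$$
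Then $t_r(z_r)=t(z)>t(z_r)$. By the Lipschitz condition,
$$W(t_r-\delta)=\{\varphi\in W(t-\delta):\varphi(z_r)>\lambda\}.$$
Each $\varphi\in W(t-\delta)$ has $\varphi(z)>\lambda$ and obeys the rule. This proves (1).

If both sets are nonempty, there are $p_r\in P$ with $p_r>t_r-\delta$. Apply (S) with ε small. We obtain $p\in P$ with $p>t-\delta$ and $p(z_0),p(z_1)>\lambda$. Subtracting a small positive constant from $p$ gives a member of both sets.

**(γ)** *Every nonempty $W(s)$ is weakly contractible.*

We show by induction on $n\ge0$ that all nonempty sets $W(s)$ are $n$-connected. For $n=0$ no induction hypothesis is used.

Fix $s$ with $W(s)\ne\emptyset$, and fix $0<\varepsilon\le1$. The set
$$T=\{t\in L:s+\varepsilon\le t\le c'+1\}$$
is compact by the Arzelà–Ascoli theorem, and contains $s+\varepsilon$. Call $t\in T$ *good* if, for some $\delta\in(0,\varepsilon)$, every map $S^n\to W(t-\delta)$ is null-homotopic in $W(s)$. Any smaller positive δ then works too.

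The good functions form an open subset of $T$, because $\|t'-t\|<\delta/2$ implies $W(t'-\delta/2)\subset W(t-\delta)$. Suppose that some member of $T$ is not good. Fix a dense sequence $(w_k)$ in $Z$. Among the functions that are not good, choose $t$ maximizing $\sum_k2^{-k}t(w_k)$.

By (α), $t\notin Q$. The functions $t_0,t_1$ from (β) lie in $T$, and by maximality they are good. Take a δ that works for both, and write (1) as $U=U_0\cup U_1$.

If one of $U_0,U_1$ is empty, then $t$ is good. Otherwise $U_0\cap U_1$ is nonempty by (β), and is itself of the form $W(\cdot)$. There are three cases.

- If $n=0$, each $U_r$ lies in one path component of $W(s)$. Since they intersect, so does $U$.
- If $n=1$, the sets $U_0$, $U_1$ and $U_0\cap U_1$ are path connected. By van Kampen's theorem, $\pi_1(U)$ is generated by the images of the groups $\pi_1(U_r)$. Hence it maps trivially to $\pi_1(W(s))$.
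- If $n\ge2$, all the sets involved are $(n-1)$-connected, so the Hurewicz theorem identifies their $\pi_n$ with $H_n$. Since $H_{n-1}(U_0\cap U_1)=0$, the Mayer–Vietoris map $H_n(U_0)\oplus H_n(U_1)\to H_n(U)$ is onto. Hence $\pi_n(U)\to\pi_n(W(s))$ is zero.

See [4] for these three classical theorems. In each case $t$ is good, which is a contradiction.

Therefore $s+\varepsilon$ is good for every $\varepsilon\in(0,1]$. Every map $S^n\to W(s)$ has its image in some $W(s+\varepsilon)$, so it is null-homotopic. This proves (γ).

**(δ)** *There is a continuous map $\zeta_0:W\times W\times[0,1]\to W$ such that $\zeta_0(\varphi,\varphi',\cdot)$ runs from φ to $\varphi'$ and is at least $\min\{\varphi,\varphi'\}$.*

If $\varphi\in W$, then $\varphi+2\varepsilon\in W$ for small $\varepsilon>0$, and so $W(\varphi+\varepsilon)\ne\emptyset$. By paracompactness, $W\times W$ therefore has a locally finite cover by nonempty open sets $N_a$, with functions $l_a,l'_a\in L$, such that $W(l_a)$ and $W(l'_a)$ are nonempty and
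$$\varphi<l_a,\quad\varphi'<l'_a\qquad\text{for all }(\varphi,\varphi')\in N_a.$$

Let $N$ be the nerve of this cover. For a simplex σ of $N$, put $l_\sigma=\min_{a\in\sigma}l_a$ and $l'_\sigma=\min_{a\in\sigma}l'_a$. The three sets
$$W(l_\sigma),\qquad W(l'_\sigma),\qquad W(\min\{l_\sigma,l'_\sigma\})$$
are nonempty subsets of $W$. They increase with σ, and they are weakly contractible by (γ). Extending cell by cell, we obtain maps $g,g':N\to W$ and a homotopy $h$ from $g$ to $g'$ with
$$g(\sigma)\subset W(l_\sigma),\quad g'(\sigma)\subset W(l'_\sigma),\quad h(\sigma\times[0,1])\subset W(\min\{l_\sigma,l'_\sigma\}).$$

Let $\kappa:W\times W\to N$ be given by a subordinate partition of unity. For $b=(\varphi,\varphi')$ we have
$$g(\kappa b)>\varphi,\qquad g'(\kappa b)>\varphi',\qquad h(\kappa b,\tau)>\min\{\varphi,\varphi'\}.$$
Define $\zeta_0(b,\cdot)$ by concatenating the three paths
$$\max\{\varphi,\ g(\kappa b)-M(1-\tau)\},\qquad h(\kappa b,\tau),\qquad \max\{\varphi',\ g'(\kappa b)-M\tau\}.$$
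This proves (δ).

It remains to make the paths constant on the diagonal. The function $e(\varphi)=\max_{p\in P}\min_Z(p-\varphi)$ is continuous and positive on $W$. For $b=(\varphi,\varphi')$ put
$$q(b)=\frac{\|\varphi-\varphi'\|}{\min_\tau e(\zeta_0(b,\tau))},\qquad 
\mu(b,\tau)=\max\{\varphi-M(2\tau-1)^+,\ \varphi'-M(1-2\tau)^+\}.$$
The path μ runs in $Q$ from φ to $\varphi'$, and lies between their minimum and their maximum. Define
$$\zeta=\max\bigl\{\zeta_0-M(1-2q)^+,\ \ \mu-M\min\{(2q-1)^+,1\}\bigr\}.$$

One of the two subtracted constants is always zero. Hence ζ has the right endpoints and is at least $\min\{\varphi,\varphi'\}$. If $q\ge1$, then $\zeta=\zeta_0$. If $q<1$, then $\zeta\le\zeta_0+\|\varphi-\varphi'\|$, which lies strictly below some member of $P$. So ζ takes values in $W$. Finally, if $\varphi=\varphi'$, then $q=0$ and $\zeta=\varphi$. □

**Remark 2.2.** Choosing an extremal set on which a class survives, and then splitting it by Mayer–Vietoris, is a device from Wallace's acyclicity theorem [17]. The cell-by-cell construction in (δ) is the standard one, as in [5]. What makes them applicable here is that a two-point rule splits $W(t)$ into just two sets of the same kind.

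We shall also use four evident facts about the closure $\overline W$:

- it is a compact subset of $Q$;
- $W$ is open in it;
- it contains $P$, and $p-\varepsilon\in W$ for $p\in P$ and $0<\varepsilon<1$;
- each of its members is at most some member of $P$.

We can now prove the main theorem. In it, $J(y_0,y_1)$ may be an η-path chosen separately for each pair. It may also be a finite set.

**Theorem 2.3.** *Let $f$ be a game on $X\times Y$. Suppose that to each pair $y_0,y_1\in Y$ there is assigned a set $J(y_0,y_1)\subset Y$, containing $y_0$ and $y_1$, with the following properties:*

(0) *$J(y_0,y_1)\subset[y_0,y_1]$;*

(i) *if $f(x_r,y_r)<\lambda$ for $r=0,1$, and the two sets $\{y\in J(y_0,y_1):f(x_r,y)<\lambda\}$ cover $J(y_0,y_1)$, then they intersect.*

*Then the following are equivalent:*

(ii) *whenever $z\in J(y_0,y_1)$, $f(x_r,z)>\lambda$ and $f(x_r,y_r)>\lambda$ for $r=0,1$, some $x\in[x_0,x_1]$ satisfies $f(x,y_0)>\lambda$ and $f(x,y_1)>\lambda$;*

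(iii) *$f$ has an η-extension $F$ such that*
$$F(\cdot,jz)\le\max\{F(\cdot,jy_0),F(\cdot,jy_1)\}\quad\text{for all }z\in J(y_0,y_1).\tag{2}$$

**Proof.** Assume (iii), and take $z,x_r,y_r,\lambda$ as in (ii). By (E2), there is a connected set $A\subset[ix_0,ix_1]$ containing $ix_0$ and $ix_1$. On $A$ we have $F(\cdot,jz)>\lambda$. By (2), the open sets $\{F(\cdot,jy_r)>\lambda\}$ cover $A$, and each of them meets $A$. So some $\xi\in A$ lies in both. Any $x\in X$ dominating ξ is as required in (ii).

Now assume (ii). We apply Lemma 2.1 three times.

*Step 1: paths for the first player.* Let $Z$ be the quotient of $Y$ by the pseudometric $\max_x|f(x,y)-f(x,y')|$. It is compact. We regard functions on $Z$ as functions on $Y$.

Let $P$ consist of the functions $\hat x=f(x,\cdot)$. Take the rules $(z;y_0,y_1)$ with $z\in J(y_0,y_1)$. The members of $P$ obey them by (0), and (S) follows from (ii).

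The lemma gives a set $W_1$ with an equiconnection $\zeta_1$. Put $X_1=\overline{W_1}$. Every $\varphi\in X_1$ obeys these rules and satisfies $\varphi\le\hat x$ for some $x\in X$.

*Step 2: the second player.* Take $Z=X_1$. For $y\in Y$ define $\hat y(\varphi)=\varphi(y)$, and let $P=\{-\hat y:y\in Y\}$. We use two kinds of rules on $X_1$:

(a) $(\varphi';\varphi,\varphi)$, whenever $\varphi\le\varphi'$;

(b) $(\varphi;a_0,a_1)$, whenever $a_r=\hat x_r-\varepsilon$ for some $x_0,x_1\in X$ and $0<\varepsilon<1$, and $\varphi\ge\min\{a_0,a_1\}$.

The members of $P$ obey both kinds. For a rule of kind (a), property (S) holds with $p=p_0$.

For a rule of kind (b), suppose that $\varphi(y_r)<\lambda$ and $a_r(y_r)<\lambda$ for $r=0,1$. Since φ obeys the rules of Step 1, we have $\varphi<\lambda$ on $J(y_0,y_1)$. Hence
$$\min\{f(x_0,y),f(x_1,y)\}<\lambda+\varepsilon\qquad\text{for all }y\in J(y_0,y_1).$$
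Apply (i) at level $\lambda+\varepsilon$. It gives $y\in J(y_0,y_1)$ with $a_0(y)<\lambda$ and $a_1(y)<\lambda$. Moreover, $\hat y\le\max\{\hat y_0,\hat y_1\}$ on $X_1$, again by the rules of Step 1. This is (S) at level $-\lambda$.

Let $W_2$ be the resulting set, and put
$$Y^\circ=-W_2,\qquad \bar Y=-\overline{W_2},\qquad jy=\hat y.$$
The lemma gives an equiconnection η on $Y^\circ$ with
$$\eta(\psi_0,\psi_1,\tau)\le\max\{\psi_0,\psi_1\}\quad\text{on }X_1.\tag{3}$$
Each $\psi\in\bar Y$ is $1$-Lipschitz and satisfies $\psi\ge\hat y$ for some $y\in Y$. By (a), it is nondecreasing. By (b), it satisfies
$$\psi(\zeta_1(\hat x_0-\varepsilon,\hat x_1-\varepsilon,\tau))\ge\min\{\psi(\hat x_0),\psi(\hat x_1)\}-\varepsilon\qquad(0<\varepsilon<1).\tag{4}$$

*Step 3: the first player again.* Take $Z=\bar Y$. For $x\in X$ define $p_x(\psi)=\psi(\hat x)$, and let $P=\{p_x:x\in X\}$. As rules, take all triples $(\psi;\psi_0,\psi_1)$ in $\bar Y$ such that $\psi\le\max\{\psi_0,\psi_1\}$ on $X_1$. Each $p_x$ is $1$-Lipschitz and obeys them.

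To verify (S), take such a rule, and suppose that $\psi(\hat x_r)>\lambda$ and $\psi_r(\hat x_r)>\lambda$ for $r=0,1$. Let $\varepsilon\in(0,1)$ be so small that these four numbers exceed $\lambda+\varepsilon$. Put
$$\gamma(\tau)=\zeta_1(\hat x_0-\varepsilon,\hat x_1-\varepsilon,\tau).$$

By (4), $\psi(\gamma(\tau))>\lambda$ for all τ. Thus the two open sets $\{\tau:\psi_r(\gamma(\tau))>\lambda\}$ cover $[0,1]$. They contain $0$ and $1$ respectively, so they have a common point τ.

Choose $x\in X$ with $\hat x\ge\gamma(\tau)$. All members of $\bar Y$ are nondecreasing. Hence $p_x(\psi_r)>\lambda$ for $r=0,1$, and (4) gives $p_x\ge\min\{p_{x_0},p_{x_1}\}-\varepsilon$. Since ε can be arbitrarily small, (S) holds.

Let $W_3$ be the resulting set, with its equiconnection ζ. Put
$$X^\circ=W_3,\qquad\bar X=\overline{W_3},\qquad ix=p_x,\qquad F(\xi,\psi)=\xi(\psi).$$
The maps $F,i,j$ are continuous, and $F(ix,jy)=\hat y(\hat x)=f(x,y)$. Each $\xi\in\bar X$ is at most some $p_x$, and ζ satisfies the required inequality.

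The remaining requirements hold because every $\xi\in\bar X$ obeys the rules of Step 3. These rules include:

- $(\hat y;\psi,\psi)$ for $\hat y\le\psi$, which shows that every $\psi\in\bar Y$ is dominated by some $jy$;
- $(\eta(\psi_0,\psi_1,\tau);\psi_0,\psi_1)$, by (3), which gives the inequality for η;
- $(\hat z;\hat y_0,\hat y_1)$ for $z\in J(y_0,y_1)$, which gives (2). □

We next apply this theorem to the usual hypotheses. Consider the following conditions in the variable $y$.

**(T)** Every finite intersection $\bigcap_k\{y:f(x_k,y)\le\lambda_k\}$ is connected or empty.

**(H)** Any $y_0,y_1\in Y$ are joined by a path in $[y_0,y_1]$.

**(Q)** For all $y_0,y_1\in Y$ and $x_0,x_1\in X$, there is $y\in[y_0,y_1]$ such that
$$f(x_r,y)<\max\{f(x_r,y_0),f(x_r,y_1)\}$$
for each $r$ with $f(x_r,y_0)\ne f(x_r,y_1)$.

Condition (H) is pointwise η-connectedness for one function. Condition (Q) follows from Fan's convexlikeness [2], from König's midpoint condition [9], and from Simons' downward condition [12]. The corresponding conditions in the variable $x$ are obtained by exchanging the players and replacing $f$ by $-f$.

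**Theorem 2.4.** *Let $f$ be a game satisfying one of* (T), (H), (Q) *in the variable $y$, and one of them, possibly a different one, in the variable $x$. Then $f$ has an η-extension.*

**Proof.** Take $J(y_0,y_1)=[y_0,y_1]$. This set is compact, and it contains $[a,b]$ whenever it contains $a$ and $b$. We verify (i).

Under (T), the set $[y_0,y_1]$ is a directed intersection of compact connected sets. Under (H), it is path connected. In either case it is connected, and (i) follows.

Under (Q), we use the extremal argument familiar from [6, 13]. Suppose that the sets $D_r=\{y\in[y_0,y_1]:f(x_r,y)<\lambda\}$ are nonempty and partition $[y_0,y_1]$. Then both are compact. Choose $a\in D_0$ minimizing $f(x_1,\cdot)$, and $b\in D_1$ minimizing $f(x_0,\cdot)$. We have
$$f(x_1,b)<\lambda\le f(x_1,a),\qquad f(x_0,a)<\lambda\le f(x_0,b).$$
By (Q), some $y\in[a,b]$ satisfies $f(x_1,y)<f(x_1,a)$ and $f(x_0,y)<f(x_0,b)$. This point lies in neither $D_0$ nor $D_1$, a contradiction.

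The same reasoning applies in the variable $x$. Thus, if $f(x_r,y_r)>\lambda$ and the sets $\{x\in[x_0,x_1]:f(x,y_r)>\lambda\}$ cover $[x_0,x_1]$, they intersect. In the situation of (ii), they do cover, since for $x\in[x_0,x_1]$
$$\max\{f(x,y_0),f(x,y_1)\}\ge f(x,z)>\lambda.$$
So (ii) holds, and Theorem 2.3 applies. □

By (E2), an η-extension itself satisfies (T) in both variables. Contractibility also allows fixed point arguments, whose conclusions can be carried back to $f$. For instance, the two-point condition (ii) yields an intersection theorem for any number of points.

**Corollary 2.5.** *Let $f$ and $J$ satisfy* (0), (i) *and* (ii) *of Theorem 2.3. Let $x_1,\dots,x_n\in X$ and $y_1,\dots,y_n\in Y$. For nonempty $\sigma\subset\{1,\dots,n\}$, let $Y_\sigma$ be the smallest set that contains $y_k$ for $k\in\sigma$ and contains $J(y,y')$ whenever it contains $y$ and $y'$. Suppose that for each σ there is $z_\sigma\in Y_\sigma$ with $f(x_k,z_\sigma)>\lambda$ for all $k\in\sigma$. Then some $x\in X$ satisfies $f(x,y_k)>\lambda$ for all $k$.*

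**Proof.** The hypothesis still holds for some $\lambda'>\lambda$. Take $F$ from Theorem 2.3 and put
$$C_\sigma=\{\xi\in X^\circ:F(\xi,jz_\rho)>\lambda'\text{ for all }\rho\supset\sigma\}.$$
These sets increase with σ. Each contains all points of $X^\circ$ sufficiently near $ix_k$, for $k\in\sigma$, and so is contractible by (E1). Hence there is a continuous map $g$ on the $(n-1)$-simplex that sends each face σ into $C_\sigma$.

By (2), the closed sets $\{u:F(g(u),jy_k)\ge\lambda'\}$ with $k\in\sigma$ cover the face σ. The Knaster–Kuratowski–Mazurkiewicz theorem gives a point $u$ common to all $n$ of these sets. Take $x\in X$ dominating $g(u)$. □

## 3 Limits of the extension theorems

We first show that the paths cannot be replaced by segments.

Let $f$ be a game and $\varepsilon\ge0$. A *convex ε-model* of $f$ consists of convex sets $C,D$ in real vector spaces, maps $i:X\to C$ and $j:Y\to D$, and a function $G:C\times D\to\mathbb R$ with the following properties:

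(a) $G$ is quasiconcave and upper semicontinuous on segments in the first variable, and quasiconvex and lower semicontinuous on segments in the second;

(b) $|G(ix,jy)-f(x,y)|\le\varepsilon$ for all $x,y$;

(c) for each $c\in C$ there is $x$ with $G(c,jy)\le f(x,y)+\varepsilon$ for all $y$;

(d) for each $d\in D$ there is $y$ with $G(ix,d)\ge f(x,y)-\varepsilon$ for all $x$.

If an η-extension had convex sets $X^\circ,Y^\circ$ with linear ζ and η, then by density $f$ would have a convex ε-model for every $\varepsilon>0$.

**Theorem 3.1.** *There is a $9\times16$ matrix game $f$, with entries in $\{-2,-1,0,1\}$, which has an η-extension but has no convex ε-model for any $\varepsilon<1/2$. No extension of $f$ has such a model either.*

**Proof.** Indices $k$ are taken modulo $3$. Let $H$ be a hexagon with vertices $v_0,m_0,v_1,m_1,v_2,m_2$ in cyclic order. Consider the arcs
$$A_k=\{v_{k-1},m_{k-1},v_k,m_k\},\quad E_k=\{v_k,m_k,v_{k+1}\},\quad B_k=\{m_k,v_{k+1},m_{k+1},v_{k+2}\},$$
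and the three disjoint lists
$$\mathcal P_k=(A_k,\ A_k\cap E_k,\ E_k,\ E_k\cap B_k,\ B_k).$$
Let $X=H\cup\{u_0,u_1,u_2\}$. Let $Y$ consist of these fifteen arcs and the empty set. Define
$$f(x,y)=\begin{cases}1&x\in y,\\0&x\in H\setminus y,\end{cases}\qquad\qquad
f(u_k,y)=\begin{cases}-2&y\in\mathcal P_k,\\-1&y\notin\mathcal P_k.\end{cases}$$

If $y_0,y_1$ lie in the same list, let $J(y_0,y_1)$ be the part of that list between them, endpoints included. Otherwise let $J(y_0,y_1)=\{y_0,y_1,\emptyset\}$. We check the hypotheses of Theorem 2.3.

*Condition* (0). For each $x\in H$, the members of a list that omit $x$ are consecutive. Each row $u_l$ is constant on each list. This settles pairs in one list. For other pairs, $f(x,\emptyset)=0$ for $x\in H$, and for each $k$ at least one of $y_0,y_1$ is outside $\mathcal P_k$.

*Condition* (i). Within a list, consecutive columns are pointwise comparable. If two nonempty sublevel sets cover part of a list, then either they intersect or two consecutive columns lie in different sets. The smaller of those columns lies in both.

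For other pairs, suppose first that $\lambda>0$. Then ∅ lies in both sets. If $-1<\lambda\le0$, both rows must be among the $u_l$, and again ∅ lies in both sets. If $\lambda\le-1$, it lies in neither, so the sets do not cover.

*Condition* (ii). Suppose that $\lambda<0$. If one of $x_0,x_1$ is in $H$, take that row. Otherwise take any row in $H$.

Suppose that $\lambda\ge0$. Then $x_0,x_1\in z$ and $x_r\in y_r$. If $z\subset y_0$, take $x_1$, and if $z\subset y_1$, take $x_0$. The only remaining case is $z=E_k$ with $y_0,y_1\in\mathcal P_k$. Both columns then contain $m_k$. If $x_0=x_1$, or if one of them is $m_k$, take that row. Otherwise $\{x_0,x_1\}=\{v_k,v_{k+1}\}$. Every column containing these two vertices contains $m_k$, so $m_k\in[x_0,x_1]$ is as required.

Thus $f$ has an η-extension.

Now suppose that $G$ is a convex ε-model with $\varepsilon<1/2$. We suppress $i$ and $j$. Let $d$ lie on the segment from $A_k$ to $B_k$. By (a) and (b), $G(u_k,d)\le-2+\varepsilon$. The column supplied for $d$ by (d) must therefore belong to $\mathcal P_k$. Every member of $\mathcal P_k$ contains $v_k$ or $v_{k+1}$, so
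$$\max\{G(v_k,d),G(v_{k+1},d)\}\ge1-\varepsilon.$$

Sion's theorem [15] says that a function as in (a) has a saddle point on a product of two compact segments. Hence there is a point $c_k=(1-t_k)v_k+t_kv_{k+1}$ with
$$G(c_k,A_k)\ge1-\varepsilon,\qquad G(c_k,B_k)\ge1-\varepsilon.$$
Here $0<t_k<1$, since $v_k\notin B_k$ and $v_{k+1}\notin A_k$. By quasiconcavity,
$$G(\cdot,A_k)\ge1-\varepsilon\ \text{ on }\operatorname{co}\{v_k,c_k,v_{k+2}\},\qquad
G(\cdot,B_k)\ge1-\varepsilon\ \text{ on }\operatorname{co}\{c_k,v_{k+1},v_{k+2}\}.$$

We finish as in Ceva's theorem. A convex combination $c=\sum_l\alpha_lv_l$ lies in the first of these triangles if $(1-t_k)\alpha_{k+1}\le t_k\alpha_k$. It lies in the second if the reverse inequality holds. Choose the weights so that equality holds for $k=0$ and $k=1$. One of the two inequalities holds for $k=2$.

Hence either $G(c,A_k)\ge1-\varepsilon$ for all $k$, or $G(c,B_k)\ge1-\varepsilon$ for all $k$. By (c), some vertex of $H$ lies in $A_0\cap A_1\cap A_2$ or in $B_0\cap B_1\cap B_2$. Both intersections are empty, a contradiction.

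Finally, a convex ε-model of an extension of $f$ gives one of $f$, by composing the maps and using domination. □

In [1, 3], the sets whose intersection is assumed connected all have the same level. This weaker hypothesis suffices for the minimax equality, but it cannot replace (T) in Theorem 2.4.

**Example 3.2.** Let $X$ be a triangle with vertices $e_0,e_1,e_2$ and barycentric coordinates $a_0,a_1,a_2$. Let $Y=[-3,1]$, and define
$$f(x,y)=\begin{cases}a_2+(1-y)(a_0-a_1)^++y(a_1-a_0)^+,&0\le y\le1,\\ \max\{f(x,0),-y\},&-2\le y\le0,\\ \min\{-y,\ 3-a_2\},&-3\le y\le-2.\end{cases}$$
This function is continuous. In $y$ it is nonincreasing on $[-3,0]$ and affine on $[0,1]$, hence quasiconvex.

For $\lambda\le2$, every nonempty set $\{x:f(x,y)\ge\lambda\}$ is star-shaped about $e_2$. For $\lambda>2$, every such set equals $\{a_2\le3-\lambda\}$. So all intersections at a single level are connected or empty.

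Suppose that $F$ is an η-extension. By domination, $\max_{r=0,1}F(ie_r,\psi)\ge1/2$ for every $\psi\in\bar Y$. By (E2), $j(0)$ and $j(1)$ lie in a connected subset of $[j(0),j(1)]$. The two closed sets $\{F(ie_r,\cdot)\ge1/2\}$ cover this subset, and both meet it. So some $\psi\in[j(0),j(1)]$ lies in both.

Every $\xi\in[ie_0,ie_1]$ therefore satisfies
$$\max\{F(\xi,j(0)),F(\xi,j(1))\}\ge F(\xi,\psi)\ge1/2,\qquad F(\xi,j(-3))\ge3.$$
Using (E2) once more, we find such a ξ with both $F(\xi,j(0))\ge1/2$ and $F(\xi,j(1))\ge1/2$. A point $x\in X$ dominating ξ has $a_2=0$ and $f(x,0),f(x,1)\ge1/2$. But when $a_2=0$, one of these two values is zero. Hence $f$ has no η-extension.
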